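\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\D}{\Diamond}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\GrK}{\mathbf{GrK}}

\title{Neighbourhood semantics for graded modal logic\\ with an arbitrary set of grades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every non-empty set $S$ of positive grades, we give an explicit canonical axiomatization of the $S$-fragment of graded modal logic, strongly complete for graded neighbourhood frames. If $S$ skips only $d$ grades, then $\lceil\log_2(d+1)\rceil+10$ proposition letters suffice, and in the worst case this is optimal up to the additive constant. For a single grade $n$, the least possible number of letters lies between $\lceil\log_2(n+2)\rceil$ and $\lceil\log_2(11n)\rceil$. We also determine the least modally definable class containing the graded neighbourhood frames.
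\end{abstract}

\section{Introduction}

In graded modal logic $\GrK$, which goes back to Goble \cite{Goble}, the formula $\D_n\varphi$ says that $\varphi$ holds at $n$ or more successors. Completeness for Kripke frames was established by Fine \cite{Fine} and De Caro \cite{DeCaro}. Dahlqvist \cite{Dahlqvist} treated canonicity and Sahlqvist formulas for this language algebraically.

Graded modalities are monotonic, so they can also be interpreted on neighbourhood frames \cite{Hansen}. Chen, van Ditmarsch, Greco and Tzimoulis \cite{CDGT} introduced graded neighbourhood frames. They proved that $\GrK$ is sound and strongly complete for this class, and that the class is first-order definable but not modally definable. They also pointed out the difficulty of verifying the axioms in the canonical neighbourhood frame, and asked for an axiomatization of the fragment with a single modality $\D_n$. Panettiere and Tzimoulis \cite{PT}, whose work is the closest to ours, gave concrete axiomatizations for $n=2$ and $n=3$ and a method for generating one for every $n$.

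In this paper, we extend the results of \cite{CDGT} to every set of grades, and we bound from both sides the number of proposition letters that the axioms need. For a non-empty set $S$ of positive integers, let $d(S)$ be the number of grades that $S$ \emph{skips}, that is, of positive integers outside $S$ that are smaller than some member of $S$. Thus the full language has $d(S)=0$, while $d(\{n\})=n-1$. In Definition \ref{def:ax} we introduce a monotonic logic $\GrK_S$ with axioms of modal depth one.

\begin{thm}\label{thm:main}
Let $S$ be a non-empty set of positive integers.
\begin{enumerate}
\item $\GrK_S$ is canonical, and it is sound and strongly complete for the graded neighbourhood frames with grades in $S$.
\item If $d(S)$ is finite, the axioms of $\GrK_S$ use at most $\lceil\log_2(d(S)+1)\rceil+10$ letters. If $S$ is finite, there is a single axiom, and it uses at most $\lceil\log_2(11\max S)\rceil$ letters.
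\item Every axiomatization of $\GrK_S$ over minimal monotonic logic, finite or infinite and of any modal depth, has an axiom with at least $\log_2(\min S+2)$ letters.
\end{enumerate}
\end{thm}

For $S=\{n\}$, items 2 and 3 determine the least number of letters to within four. The set $S=\{d+1,d+2,\ldots\}$ shows that the bound in terms of $d(S)$ can be improved by at most an additive constant. For some $S$ with $d(S)$ infinite, no finite number of letters suffices (Proposition \ref{prop:lower}). The existence of an axiomatization for a single grade is due to \cite{PT}. To our knowledge, these matching bounds and the treatment of arbitrary $S$ are new. The bounds concern letters only: our axioms are long.

The main step is Theorem \ref{thm:local} in Section \ref{sec:local}. For finite $S$, it says that a system of neighbourhoods comes from integer weights as soon as it does so on every partition with $O(d(S)+1)$ blocks. It matters that the weights are integers and the thresholds prescribed. For arbitrary threshold functions, examples of Taylor and Zwicker show that no bounded number of blocks suffices (see \cite{CLS}). We derive items 1 and 2 in Section \ref{sec:complete}, treat definability in Section \ref{sec:def}, and prove item 3 in Section \ref{sec:lower}.

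\section{Preliminaries}

\subsection{Graded modal logic}

\noindent{\bf Language.} Throughout, $S$ is a non-empty set of positive integers, and $S_n=\{s\in S: s\le n\}$. We leave out the grade $0$, since $\D_0\varphi$ is always true. Over a countably infinite set of letters, the language $\mathcal L_S$ is given by
\[
\varphi::=p\mid\neg\varphi\mid(\varphi\lor\varphi)\mid\D_s\varphi\qquad(s\in S).
\]

\noindent{\bf Kripke semantics.} In a Kripke model $(W,R,V)$, the formula $\D_s\varphi$ is true at $u$ iff at least $s$ members of the successor set $R[u]$ satisfy $\varphi$.

\subsection{Monotonic modal logic}

\noindent{\bf Neighbourhood semantics.} An \emph{$S$-frame} is a structure $(W,\{\nu_s\}_{s\in S})$ with $W\neq\emptyset$ and $\nu_s:W\to\Pow\Pow(W)$. Under a valuation, $\D_s\varphi$ is true at $u$ iff the truth set of $\varphi$ belongs to $\nu_s(u)$. The frame is \emph{monotonic} if every $\nu_s(u)$ is closed under supersets. Following \cite{CDGT}, we call it \emph{graded} if for each $u$ there is $A_u\subseteq W$ such that
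\[
\nu_s(u)=\{X\subseteq W:|X\cap A_u|\ge s\}\quad\text{for all }s\in S.
\]
Truth in a graded $S$-frame agrees with truth in the Kripke frame with $R[u]=A_u$.

\medskip
\noindent{\bf Axiomatization.} A \emph{monotonic logic} is a set of $\mathcal L_S$-formulas that contains the tautologies and is closed under modus ponens, uniform substitution and the rules
\[
(RM_s)\quad\text{from }\varphi\to\psi\text{ infer }\D_s\varphi\to\D_s\psi\qquad(s\in S).
\]
A set of formulas \emph{axiomatizes} the least monotonic logic containing it. The formulas valid in a monotonic frame form a monotonic logic.

\medskip
\noindent{\bf Canonical frames.} Let $\Lambda$ be a consistent monotonic logic, and let $W_\Lambda$ be the Stone space of its maximal consistent sets. Its clopen sets are the sets $\widehat\varphi=\{\Gamma:\varphi\in\Gamma\}$. Put $U^\Gamma_s=\{\widehat\varphi:\D_s\varphi\in\Gamma\}$. By $(RM_s)$, we have $\widehat\varphi\in U^\Gamma_s$ iff $\D_s\varphi\in\Gamma$. The \emph{canonical frame} of $\Lambda$ (cf.\ \cite{Hansen}) has domain $W_\Lambda$, and $X\in\nu_s(\Gamma)$ iff $X$ contains a closed set all of whose clopen supersets belong to $U^\Gamma_s$. The logic is \emph{canonical} if it is valid in this frame.

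\section{Representability can be tested on small partitions}\label{sec:local}

\begin{defn}
A \emph{measure} on a Boolean algebra $B$ is a map $\mu:B\to\N\cup\{\infty\}$ such that $\mu(0)=0$ and $\mu(a\lor b)=\mu(a)+\mu(b)$ whenever $a\land b=0$. A family $U=(U_s)_{s\in S}$ of subsets of $B$ is \emph{representable} on a subalgebra $A$ if there is a measure $\mu$ on $A$ such that
\[
a\in U_s\quad\text{iff}\quad\mu(a)\ge s\qquad(a\in A,\ s\in S).
\]
\end{defn}

\begin{lem}\label{lem:compact}
If $(U_s)_{s\in S_n}$ is representable on $A$ for every $n\in S$ and every finite subalgebra $A$ of $B$, then $(U_s)_{s\in S}$ is representable on $B$.
\end{lem}

\begin{proof}
View $\N\cup\{\infty\}$ as the one-point compactification of $\N$. Addition is continuous and the sets $\{t:t\ge s\}$ are clopen. Hence, for each $A$ and $n$, the maps whose restriction to $A$ is a measure representing $(U_s)_{s\in S_n}$ form a closed subset of the compact space $(\N\cup\{\infty\})^B$. By assumption, these subsets have the finite intersection property. Any map in their intersection is as required.
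\end{proof}

For a finite non-empty set $T$ of positive integers, put
\[
\kappa(T)=\min\{\,11\max T,\ 1024\,(d(T)+1)\,\}.
\]

\begin{thm}\label{thm:local}
Let $T$ be finite. If $(U_s)_{s\in T}$ is representable on every finite subalgebra of $B$ with at most $\kappa(T)$ atoms, then it is representable on $B$.
\end{thm}

The proof occupies the rest of this section. We show that, in a smallest counterexample, no block can be replaced by other blocks of the same total weight unless they meet one of two witnessing sets. Two counting lemmas then bound the number of blocks.

\subsection{Irredundant sets are small}

If the elements of a finite set $X$ carry weights $w(x)$, we write $w(X)=\sum_{x\in X}w(x)$.

\begin{defn}
A finite set $M$ with positive integer weights is \emph{$q$-irredundant} if each $x\in M$ belongs to a set $V_x\subseteq M$ such that $w(V_x)\le q$ and no subset of $M\setminus V_x$ has weight $w(x)$.
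\end{defn}

The set $V_x$ contains every element of weight $w(x)$. So at most $q/c$ elements have any given weight $c$. When $V_x=\{x\}$ for all $x$, the weights form a sum-free sequence in the sense of Erd\H{o}s, who proved that such sequences have bounded reciprocal sum \cite{Erdos,LO}. The next two lemmas are in the same spirit, and the device of packing translates by partial sums comes from that work.

\begin{lem}\label{lem:count1}
Let $n\ge1$. If $M$ is $2n$-irredundant and all its elements weigh less than $n$, then $|M|<9n$.
\end{lem}

\begin{proof}
For $b\ge1$, let $r_b$ be the number of elements of weight $b$, and put
\[
\lambda_b=\max\{0,\ln(n/(2b))\},\qquad k_b=\lfloor3\lambda_b\rfloor,\qquad e_b=\max\{0,r_b-k_b\}.
\]
Then $\sum_bk_b\le3\int_0^{n/2}\ln(n/(2t))\,dt=3n/2$. Let $M_b$ consist of those $x\in M$ with $w(x)>b$ for which at least $k_b$ elements of weight $b$ lie outside $V_x$. We first show that
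\begin{equation}\label{eq:Mb}
|M_b|\le2n(\ln2+1/3).
\end{equation}
Write $k=k_b$. The integers above $b$ are partitioned into the progressions $\{c,c+b,\ldots,c+kb\}$, where $c=c_0+i(k+1)b$, $b<c_0\le2b$ and $i\ge0$. Among the elements of $M_b$ with weight in one such progression, let $x$ be a heaviest one and let $y$ be any one. Then $w(x)=w(y)+jb$ with $0\le j\le k$. Since $j$ elements of weight $b$ are available outside $V_x$, we must have $y\in V_x$. So the progression accounts for at most $2n/c$ elements of $M_b$, and for none if $c\ge n$.

The numbers $1/c$ with $i=0$ sum to at most $\ln2$. For $i\ge1$ and $c<n$, use
\[
\frac1c\le\frac1{k+1}\sum_{j=0}^k\frac1{c-jb}.
\]
As $c$ and $j$ vary, the integers $c-jb$ are distinct and lie strictly between $2b$ and $n$. So these numbers $1/c$ sum to at most $\lambda_b/(k+1)\le1/3$. This proves \eqref{eq:Mb}.

Let $\beta$ be least such that $E:=\sum_{b\le\beta}be_b\ge4n$, with $\beta=\infty$ if there is no such integer. Since $e_1\le2n$, the number of elements of weight less than $\beta$ is at most
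\[
\sum_bk_b+\sum_{b<\beta}e_b\le\frac{3n}2+\frac12\Big(e_1+\sum_{b<\beta}be_b\Big)\le\frac{9n}2.
\]
If $\beta=\infty$, we are done. Otherwise, let $H$ be the set of remaining elements. Suppose that $x\in H$, $b\le\beta$ and $x\notin M_b$. Then either $w(x)=b$, or fewer than $k_b$ elements of weight $b$ lie outside $V_x$. In both cases $V_x$ contains at least $e_b$ elements of weight $b$. As $w(V_x)\le2n\le E/2$, it follows that $\sum_{b\le\beta,\ x\in M_b}be_b\ge E/2$ for every $x\in H$. Summing over $H$ and using \eqref{eq:Mb}, we get
\[
|H|\cdot E/2\le\sum_{b\le\beta}be_b|M_b|\le E\cdot2n(\ln2+1/3).
\]
Hence $|H|<4.2\,n$, and $|M|<9n$.
\end{proof}

In the second lemma, the bound depends only on the number of subset weights and not on their size.

\begin{lem}\label{lem:count2}
Let $h\ge1$, let $M$ be $4h$-irredundant, and let all its elements weigh less than $h$. If the subsets of $M$ have at most $K$ distinct weights in $[0,h)$, then $|M|\le125K$.
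\end{lem}

\begin{proof}
At most $20K$ elements weigh more than $h/5$. List $M$ in non-decreasing order of weight. Its initial segments have distinct weights, so $|M|<K$ if $w(M)<h$. Otherwise, let $L$ be the shortest initial segment with $w(L)\ge h$, and let $a$ be the largest weight in $L$. Then $|L|\le K$ and $h\le Ka$. The set $M'=\{x\in M\setminus L:w(x)\le h/5\}$ is the union of the layers
\[
Q_b=\{x\in M':b\le w(x)<2b\},\qquad b=2^ia\le h/5,\quad i\ge0.
\]

For each such $b$, the subsets of $M'$ have at most $8Kb/h$ distinct weights in each of the intervals $[0,2b)$ and $[2b,4b)$. To see this, put $J=\lfloor(h/b-2)/3\rfloor\ge1$. For $0\le j<J$, some initial segment of $L$ has weight in $[3bj,3bj+b)$, because $a\le b$. Adding these $J$ weights to either interval gives $J$ disjoint translates inside $[0,h)$. So the interval contains at most $K/J$ weights of subsets of $M'$, and $h/b<3J+5\le8J$. In particular,
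\[
|Q_b|\le(8Kb/h)(4h/b)=32K.
\]

Call $Q_b$ \emph{rich} if it contains at least $9h/(2b)$ pairwise disjoint two-element sets of the same weight. Suppose that $Q_b$ is not rich. The two-element subsets of a given weight $e$ form a graph. It is a disjoint union of complete bipartite graphs between two weight classes, and possibly one complete graph on a weight class. Each class has at most $4h/b$ elements, so the number of edges is at most $4h/b$ times the size of a maximum matching. Hence there are at most $18h^2/b^2$ edges. As $e\in[2b,4b)$ takes at most $8Kb/h$ values, $\binom{|Q_b|}2\le144Kh/b$. Therefore
\[
|Q_b|\le1+17\sqrt{Kh/b}\le18\sqrt{Kh/b}\le18K\,2^{-i/2}.
\]
Thus the layers that are not rich have at most $62K$ elements altogether.

If there is a rich layer, let $Q_b$ be the first one. Fix at least $9h/(2b)$ disjoint pairs in it with a common weight $e\in[2b,4b)$, and put $H=\{x\in M':w(x)\ge2b\}$. Group the elements of $H$ by their weight modulo $e$. Let $x$ be a heaviest element of a group and $y$ any element of that group, so that $w(x)=w(y)+je$ with $0\le j<h/e$. The set $V_x$ meets at most $4h/b$ of the pairs, so at least $h/(2b)\ge h/e$ pairs avoid it. Hence $y\in V_x$, and each group has at most $2h/b$ elements.

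On the other hand, the numbers $w(y)+je$ with $0\le j<4h/(5e)$ are weights of subsets of $M$ and lie below $h$. There are at least $h/(5b)$ of them, and different groups give different numbers. So there are at most $5Kb/h$ groups, and $|H|\le10K$.

Adding up the elements heavier than $h/5$, the set $L$, the layers that are not rich, the first rich layer and $H$, we obtain $|M|\le(20+1+62+32+10)K=125K$.
\end{proof}

\subsection{From a counterexample to an irredundant set}

Assume the hypothesis of Theorem \ref{thm:local}, and put $n=\max T$. Each $U_s$ is upward closed, since two comparable elements lie in a subalgebra with at most three atoms.

By a \emph{system} we mean a finite set $N$ of pairwise disjoint non-zero elements of $B$. A subset $X\subseteq N$ \emph{wins $s$} if $\bigvee X\in U_s$. A \emph{weighting} of $N$ is a map $w:N\to\N$ such that, for all $X\subseteq N$ and $s\in T$, the set $X$ wins $s$ iff $w(X)\ge s$. We write $X+x$ for $X\cup\{x\}$ and $X-x$ for $X\setminus\{x\}$.

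A system with fewer than $\kappa(T)$ members lies in a subalgebra with at most $\kappa(T)$ atoms. If $\mu$ represents $U$ there, then $x\mapsto\min\{\mu(x),n\}$ is a weighting. Conversely, a weighting of the atoms of a finite subalgebra represents $U$ on that subalgebra. So, by Lemma \ref{lem:compact}, it suffices to show that every system has a weighting.

Suppose not, and fix a system $N$ without a weighting whose size $m$ is least. Then $m\ge\kappa(T)$.

\begin{lem}\label{lem:witness}
For each $x\in N$ there are a weighting $v$ of $N-x$, an integer $t>0$, grades $s,s'\in T$ and sets $X,Y\subseteq N-x$ such that:
\begin{itemize}
\item[(a)] $X$ is minimal among the subsets of $N-x$ for which $X+x$ wins $s$, and $v(X)+t=s$. In particular, $X$ does not win $s$.
\item[(b)] $Y+x$ does not win $s'$, $v(Y)+t\ge s'$, and $|Y|<n$.
\item[(c)] Let $Z\subseteq N-x$. If $Z\cap X=\emptyset$ and $X\cup Z$ wins $s$, then $v(Z)\ge t$. If $Z\cap Y=\emptyset$ and $Y\cup Z$ does not win $s'$, then $v(Z)<t$.
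\end{itemize}
\end{lem}

\begin{proof}
A weighting $v$ of $N-x$ exists by the choice of $m$. Let $t$ be the least natural number such that $v(X)+t\ge s$ whenever $X\subseteq N-x$, $s\in T$ and $X+x$ wins $s$. Giving $x$ the weight $t$ does not produce a weighting of $N$. So there are $Y$ and $s'$ such that $Y+x$ does not win $s'$, although $v(Y)+t\ge s'$. Then $Y$ does not win $s'$ either, so $v(Y)<s'\le n$ and $t>0$. Deleting from $Y$ its members of weight zero gives (b).

Since $t>0$ is least, there are $X$ and $s$ such that $X+x$ wins $s$ and $v(X)+t=s$. By the definition of $t$, this equation persists when we shrink $X$ while $X+x$ still wins $s$. This gives (a). Item (c) follows from (a) and (b), because $v$ is a weighting.
\end{proof}

We fix these data for each $x$, and add a subscript $x$ where needed. The next two lemmas exclude both possible values of $\kappa(T)$, and so complete the proof of Theorem \ref{thm:local}.

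\begin{lem}
It is impossible that $\kappa(T)=11n$.
\end{lem}

\begin{proof}
Suppose that $\kappa(T)=11n$. By (a), $X+x$ is a minimal set winning $s$. If it had more than $n$ members, we could split it into $n+1$ non-empty parts. The system formed by their joins has a weighting. By minimality each part has positive weight, so any $n$ parts already win $s$, a contradiction. Hence $|X_x\cup Y_x|\le2n-2$ for all $x$.

By averaging, some $z\in N$ belongs to $X_x\cup Y_x$ for at most $2n-2$ elements $x$. Put
\[
M=\{x\in N-z:z\notin X_x\cup Y_x\},
\]
so that $|M|\ge m-2n+1>9n$. Let $w$ be a weighting of $N-z$, and let $x\in M$. By (a) and (b), $w(X)<n$ and $w(Y+x)<n$.

Suppose that $Z\subseteq M$ is disjoint from $X\cup Y\cup\{x\}$ and that $w(Z)=w(x)$. Then $X\cup Z$ wins $s$ and $Y\cup Z$ does not win $s'$. By (c), $t\le v(Z)<t$, which is absurd. The case $Z=\emptyset$ shows that $w(x)>0$. Thus the sets $V_x=(X\cup Y\cup\{x\})\cap M$ show that $M$ is $2n$-irredundant, with all weights below $n$. This contradicts Lemma \ref{lem:count1}.
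\end{proof}

\begin{lem}
It is impossible that $\kappa(T)=1024(d+1)$, where $d=d(T)$.
\end{lem}

\begin{proof}
We show that $m\le1008d+13$. Let $G=\{1,\ldots,n\}\setminus T$, so that $|G|=d$.

\emph{Step 1: merging two members.} The sets $X_x$ and $Y_x$ cut $N-x$ into four cells, some possibly empty. By convexity, at least $(m-1)(m-5)/8$ two-element sets lie within a cell. Averaging over the $\binom m2$ pairs, we find distinct $z,z'\in N$ and $C\subseteq N\setminus\{z,z'\}$ such that
\[
|C|\ge(m-5)/4
\]
and neither $X_x$ nor $Y_x$ separates $z$ from $z'$ when $x\in C$. Let $N'$ be obtained from $N$ by replacing $z$ and $z'$ with $z\lor z'$. It has $m-1$ members, so it has a weighting $w$.

We identify the subsets of $N'$ with the subsets of $N$ that do not separate $z$ from $z'$. For $x\in C$, the sets $X$ and $Y$ are then subsets of $N'-x$, and both $v$ and $w$ are weightings of $N'-x$. Hence, for $P\subseteq N'-x$ and every integer $j\le n$,
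\begin{equation}\label{eq:gap}
\min\{v(P),w(P)\}<j\le\max\{v(P),w(P)\}\quad\text{implies}\quad j\in G.
\end{equation}
From now on, `weight' refers to $w$.

\emph{Step 2: unstable members.} Call $y\in N'$ \emph{unstable} if $w(y)<n$ and $v_x(y)\ne w(y)$ for some $x\in C-y$. For $x\in C$, items (a) and (b) give $w(X)<n$, $w(Y+x)<n$ and
\[
w(X)+w(x)\ge s=v(X)+t,\qquad w(Y)+w(x)<s'\le v(Y)+t.
\]
Put $P_x=X$ if $w(x)<t$, and $P_x=Y$ otherwise. In both cases $v(P_x)\ne w(P_x)$, so $P_x$ has an unstable member. As $m\ge11$, the set $C$ is non-empty. Let $y_0$ be an unstable member of least weight $b$, choose $x_0\in C-y_0$ with $v_{x_0}(y_0)\ne b$, and put $h=n-b\ge1$. For $x\in C$ we have:
\begin{itemize}
\item[$(*)$] If $Z\subseteq N'-x$ and $w(Z)=w(x)$, then $Z$ meets $X\cup Y$. If moreover $w(x)<b$, then $Z$ meets $P_x$.
\end{itemize}
Indeed, by (c), $v(Z)\ge t$ if $Z$ misses $X$, and $v(Z)<t$ if $Z$ misses $Y$. This gives the first assertion. If $w(x)<b$, then $Z$ has no unstable member, so $v(Z)=w(x)$, and the second assertion follows from the definition of $P_x$. Taking $Z=\emptyset$ in $(*)$ shows that $w(x)>0$.

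\emph{Step 3: the subsets of $N'\setminus\{x_0,y_0\}$ have at most $2d$ distinct weights in $[0,h)$.} Let $Z$ be such a subset with $w(Z)<h$, and write $v=v_{x_0}$. Note that $w(Z)+b<n$. If $v(y_0)>b$, then $v(Z)<w(Z)$ or $v(Z+y_0)>w(Z)+b$. By \eqref{eq:gap}, one of $w(Z)$ and $w(Z)+b+1$ is in $G$. If $v(y_0)<b$, then $v(Z)>w(Z)$ or $v(Z+y_0)<w(Z)+b$. So one of $w(Z)+1$ and $w(Z)+b$ is in $G$. Which of the two cases applies does not depend on $Z$, and each leaves at most $2d$ values for $w(Z)$.

\emph{Step 4: light members of $C$.} We show that $M=\{x\in C\setminus\{x_0,y_0\}:w(x)<h\}$ is $4h$-irredundant. If $b\le h$, take $V_x=(X\cup Y\cup\{x\})\cap M$, which weighs less than $2n\le4h$. If $b>h$, take $V_x=(P_x+x)\cap M$. In this case $w(x)<b$, and $P_x$ has a member of weight at least $b$, which is not in $M$. So $w(V_x)<(n-b)+h=2h$. In both cases, $(*)$ shows that no subset of $M\setminus V_x$ has weight $w(x)$. By Step 3 and Lemma \ref{lem:count2}, $|M|\le250d$.

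\emph{Step 5: heavy members of $C$.} Let $x\in C$ with $w(x)\ge h$. Then $w(Y)<b$, so $Y$ has no unstable member. Therefore $P_x=X$ and $w(x)<t$. Let $y\in X$ be unstable. As $w(y)+w(x)\ge n$, the set $\{x,y\}$ wins $s$, and $X=\{y\}$ by minimality. Hence
\[
v(y)=s-t<n-w(x)\le b\le w(y),
\]
and $n-w(x)\in G$ by \eqref{eq:gap}. So $w(x)$ takes at most $d$ values.

Suppose that $x'\in C-x$ has the same weight as $x$, and apply $(*)$ to $Z=\{x'\}$. If $w(x)<b$, then $x'\in P_x=X$. If $w(x)\ge b$, then $x'\notin Y$, so again $x'\in X$. Thus $x'=y$, and each of these weights occurs at most twice in $C$.

Altogether $|C|\le2+250d+2d$, and so $m\le4|C|+5\le1008d+13$.
\end{proof}

\section{The logics $\GrK_S$ are canonical and strongly complete}\label{sec:complete}

Let $T$ be finite and non-empty. Put $n=\max T$, $\ell=\lceil\log_2\kappa(T)\rceil$ and $k=2^\ell$. Let $\alpha_1,\ldots,\alpha_k$ list the conjunctions $\pm p_1\land\dots\land\pm p_\ell$, where $\pm p$ is $p$ or $\neg p$. For $I\subseteq\{1,\ldots,k\}$ and $c\in\{0,\ldots,n\}^k$, put $\alpha_I=\bigvee_{i\in I}\alpha_i$ and $c(I)=\sum_{i\in I}c_i$. Consider the formula
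\[
(Gr_T)\qquad\bigvee_{c\in\{0,\ldots,n\}^k}\ \bigwedge_{s\in T}\Big(\bigwedge_{I:\,c(I)\ge s}\D_s\alpha_I\ \land\bigwedge_{I:\,c(I)<s}\neg\D_s\alpha_I\Big).
\]

\begin{defn}\label{def:ax}
If $S$ is finite, $\GrK_S$ is the monotonic logic axiomatized by $(Gr_S)$. If $S$ is infinite, it is the one axiomatized by the formulas $(Gr_{S_n})$ for $n\in S$.
\end{defn}

Since $d(S_n)\le d(S)$, these axioms satisfy the bounds in item 2 of Theorem \ref{thm:main}.

Let $U=(U_s)_{s\in S}$ be a family of subsets of a Boolean algebra $B$. Under an assignment of elements of $B$ to the letters, each $\alpha_I$ has a value in $B$. We evaluate an axiom in $(B,U)$ by declaring $\D_s\alpha_I$ true iff this value belongs to $U_s$.

\begin{lem}\label{lem:axioms}
$U$ is representable on $B$ iff all axioms of $\GrK_S$ are true in $(B,U)$ under all assignments.
\end{lem}

\begin{proof}
Write $a_i$ for the value of $\alpha_i$. If $\mu$ represents $U$, then the disjunct of $(Gr_T)$ with $c_i=\min\{\mu(a_i),n\}$ is true.

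Conversely, let $(Gr_T)$ be an axiom, and let $A$ be a finite subalgebra with at most $\kappa(T)\le2^\ell$ atoms. Then $A$ has $\ell$ generators. When we assign them to the letters, the atoms of $A$ are the non-zero $a_i$. If the disjunct for $c$ is true, then giving each non-zero $a_i$ the measure $c_i$ represents $(U_s)_{s\in T}$ on $A$. By Theorem \ref{thm:local}, $(U_s)_{s\in T}$ is representable on $B$. This finishes the proof for finite $S$. For infinite $S$, apply Lemma \ref{lem:compact}.
\end{proof}

\begin{defn}
An $S$-frame is a \emph{measure frame} if $(\nu_s(u))_{s\in S}$ is representable on $\Pow(W)$ for every state $u$.
\end{defn}

Measure frames are monotonic. Every graded $S$-frame is a measure frame: take $\mu(X)=|X\cap A_u|$, reading infinite cardinals as $\infty$.

\begin{prop}\label{prop:frames}
An $S$-frame validates $\GrK_S$ iff it is a measure frame.
\end{prop}

\begin{proof}
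By Lemma \ref{lem:axioms} with $B=\Pow(W)$, the axioms are valid exactly in the measure frames. Since these frames are monotonic, the rules preserve validity in them.
\end{proof}

The multiplicities in the next proof follow the canonical model constructions for the full language \cite{Fine,DeCaro}. There the measure can be read off a maximal consistent set. Here it is supplied by Theorem \ref{thm:local}.

\begin{thm}\label{thm:complete}
$\GrK_S$ is canonical, and it is sound and strongly complete for the class of graded $S$-frames.
\end{thm}

\begin{proof}
Soundness follows from Proposition \ref{prop:frames}. Let $\Lambda=\GrK_S$ and $\Gamma\in W_\Lambda$. As $\Gamma$ contains all substitution instances of the axioms, Lemma \ref{lem:axioms} gives a measure $\mu_\Gamma$ on the clopen sets that represents $(U^\Gamma_s)_{s\in S}$. For $\Delta\in W_\Lambda$ and $X\subseteq W_\Lambda$, define, with values in $\N\cup\{\infty\}$,
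\[
\sigma_\Gamma(\Delta)=\min\{\mu_\Gamma(O):O\text{ clopen},\ \Delta\in O\},\qquad\sigma_\Gamma(X)=\sum_{\Delta\in X}\sigma_\Gamma(\Delta).
\]
We claim that, for every closed set $C$,
\begin{equation}\label{eq:closed}
\sigma_\Gamma(C)=\min\{\mu_\Gamma(O):O\text{ clopen},\ C\subseteq O\}.
\end{equation}
If $C\subseteq O$, any finitely many points of $C$ have disjoint clopen neighbourhoods inside $O$. This gives $\le$. For $\ge$, choose for each $\Delta\in C$ a clopen neighbourhood of measure $\sigma_\Gamma(\Delta)$. Finitely many of these cover $C$, and their union has measure at most $\sigma_\Gamma(C)$.

By \eqref{eq:closed}, in the canonical frame $X\in\nu_s(\Gamma)$ iff $\sigma_\Gamma(C)\ge s$ for some closed $C\subseteq X$. Since finite sets are closed, this holds iff $\sigma_\Gamma(X)\ge s$. So the canonical frame is a measure frame, and it validates $\Lambda$.

Now take the graded $S$-frame on $W_\Lambda\times\N$ given by
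\[
A_{(\Gamma,i)}=\{(\Delta,j):j<\sigma_\Gamma(\Delta)\},
\]
with $V(p)=\widehat p\times\N$. By induction, every $\varphi$ has truth set $\widehat\varphi\times\N$. The Boolean cases are immediate. For the modal case, \eqref{eq:closed} gives $\sigma_\Gamma(\widehat\varphi)=\mu_\Gamma(\widehat\varphi)$, so
\[
|A_{(\Gamma,i)}\cap(\widehat\varphi\times\N)|\ge s\quad\text{iff}\quad\mu_\Gamma(\widehat\varphi)\ge s\quad\text{iff}\quad\D_s\varphi\in\Gamma.
\]
Every consistent set extends to some $\Gamma\in W_\Lambda$, and is therefore true at $(\Gamma,0)$.
\end{proof}

In particular, $\GrK_S$ consists of the $\mathcal L_S$-formulas valid in all Kripke frames. So it is the $S$-fragment of $\GrK$.

\section{Measure frames are the modal closure of graded frames}\label{sec:def}

As in \cite{CDGT}, first-order definability refers to sets of sentences in the two-sorted language with variables for states and for sets of states, and with symbols for equality, membership and the relations $X\in\nu_s(u)$.

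\begin{prop}
For every $S$, the graded $S$-frames and the measure frames both form first-order definable classes. The measure frames form the least modally definable class containing the graded $S$-frames. The class of graded $S$-frames is not modally definable.
\end{prop}

\begin{proof}
Let $s_0=\min S$. For each $s\in S$, take the sentence saying that for every $u$ there is $A$ with $\nu_r(u)=\{X:|X\cap A|\ge r\}$ for $r\in\{s_0,s\}$. These sentences hold in graded frames. Suppose that they all hold. If $\nu_{s_0}(u)\ne\emptyset$, then $A$ is the union of its minimal members, so $A$ does not depend on $s$. Otherwise every $\nu_s(u)$ is empty, and $A_u=\emptyset$ works. Hence the frame is graded.

The validity of $(Gr_T)$ is expressed by quantifying over one state and $\ell$ sets. So the measure frames are first-order definable by Lemma \ref{lem:axioms}.

The least modally definable class containing the graded $S$-frames consists of the frames validating their logic. By Theorem \ref{thm:complete} and Proposition \ref{prop:frames}, these are the measure frames.

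Finally, let $W=\N$ and let each $\nu_s(u)$ consist of the infinite sets. The measure that is $0$ on finite sets and $\infty$ on infinite sets makes this a measure frame. It is not graded, since $\nu_s(u)$ is non-empty and has no minimal member.
\end{proof}

\section{Logarithmically many letters are necessary}\label{sec:lower}

For distinct $i,j\in W$, let $B_{ij}$ be the algebra of subsets of $W$ that do not separate $i$ from $j$.

\begin{lem}\label{lem:lower}
Let $W$ be finite and non-empty, and let $U=(U_s)_{s\in S}$ be a family of upward closed subsets of $\Pow(W)$. Suppose that $U$ is representable on every $B_{ij}$ but not on $\Pow(W)$. Then every axiomatization of $\GrK_S$ has an axiom with at least $\log_2|W|$ letters.
\end{lem}

\begin{proof}
Let $\mathbb F$ be the monotonic frame on $W$ with $\nu_s(u)=U_s$ for all $u$. By Proposition \ref{prop:frames}, it does not validate $\GrK_S$. So it suffices to show that $\mathbb F$ validates every $\varphi\in\GrK_S$ with $\ell$ letters, where $2^\ell<|W|$.

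Fix a valuation. Two distinct states $i,j$ agree on the letters of $\varphi$. A formula $\D_s\psi$ has truth set $\emptyset$ or $W$, so every subformula of $\varphi$ has its truth set in $B_{ij}$. Take a measure representing $U$ on $B_{ij}$, and extend it to a measure $\mu$ on $\Pow(W)$ with $\mu(\{j\})=0$. By induction, the subformulas of $\varphi$ have the same truth sets in $\mathbb F$ as in the measure frame with $\nu'_s(u)=\{X:\mu(X)\ge s\}$. In that frame $\varphi$ is true everywhere.
\end{proof}

\begin{prop}\label{prop:lower}
Let $\Sigma$ axiomatize $\GrK_S$.
\begin{enumerate}
\item Some member of $\Sigma$ has at least $\log_2(\min S+2)$ letters.
\item If $s<s'$ are consecutive members of $S$, some member of $\Sigma$ has at least $\log_2(s'/s)$ letters. In particular, no finite number of letters suffices for $S=\{j!:j\ge1\}$.
\end{enumerate}
\end{prop}

\begin{proof}
We apply Lemma \ref{lem:lower} in both cases.

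(1) Let $s=\min S$ and $W=\{0,1,\ldots,s+1\}$. Let every $U_r$ consist of the sets containing $0$, except that $U_s$ also contains $E=\{1,\ldots,s+1\}$. A representing measure on $\Pow(W)$ would be positive on every singleton in $E$, as $E$ is minimal in $U_s$. The $s$-element subsets of $E$ would then belong to $U_s$, which they do not. On $B_{ij}$ with $i,j\in E$, we represent $U$ by giving $\{0\}$ measure $\infty$ and each of the other $s$ atoms measure $1$. On $B_{0j}$, we give $\{0,j\}$ measure $\infty$ and the other atoms measure $0$.

(2) Let $|W|=k=\lceil s'/s\rceil$. Let $U_r$ consist of all non-empty sets if $r\le s$, and let it be empty if $r\ge s'$. A representing measure on $\Pow(W)$ would give $W$ measure at least $ks\ge s'$, which is impossible. On $B_{ij}$, giving each atom measure $s$ represents $U$, because $(k-1)s<s'$.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

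\section{Conclusion}

The completeness and definability theorems for graded neighbourhood frames hold for every non-empty set of positive grades, with canonical axioms of modal depth one. When finitely many grades are skipped, the number of letters can be bounded in terms of their number alone, and the logarithmic bound is optimal in the worst case up to an additive constant. Some questions remain open.

(1) For $T=\{n\}$, the least number of atoms for which Theorem \ref{thm:local} holds lies between $n+2$ and $11n$. Is it $n+2$? If so, the least number of letters is exactly $\lceil\log_2(n+2)\rceil$.

(2) Our axiom for a single grade $n$ has length $2^{O(n\log n)}$. Is there an axiomatization of length polynomial in $n$?

(3) For which sets $S$ that skip infinitely many grades can $\GrK_S$ be axiomatized with finitely many letters?

\end{document}
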